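\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bp}{\bm{p}}
\newcommand{\be}{\bm{e}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\dw}{\dot{w}}
\newcommand{\bdw}{\dot{\bm{w}}}
\newcommand{\dPhi}{\dot{\Phi}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pods}{PoDS-$\theta$}
\newcommand{\share}{Share-$\theta$}

\title{A Short Proof of the Regret Bound for\\ Tracking Experts with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We revisit \emph{prediction with expert advice} against a comparison
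  sequence that switches within a small pool of experts. Robinson and
  Herbster~\cite{rh} proved a regret bound in this setting for a projection
  algorithm and a weight-sharing algorithm. We give a simpler proof of the
  same bound, for both algorithms at once. It follows a single number from
  one trial to the next: a product with one weight for each expert that the
  comparison sequence still needs. The projection is handled by moving mass
  between two coordinates, and its closed form is not required.
\end{abstract}

\section{Introduction}\label{sec:intro}
In prediction with expert advice~\cite{lw,vovk} a learner repeatedly combines
the forecasts of $n$ experts, with no assumption on how the outcomes are
produced. When the best expert changes over time, the learner is measured
against a sequence of experts. If this sequence switches $k$ times but draws
on a pool of only $m$ experts, then one would like to pay for identifying an
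expert $m$ times rather than $k+1$ times. This is the problem of switching
with memory~\cite{bw}.

Robinson and Herbster~\cite{rh} gave two algorithms for this problem, \pods\
and \share, with a regret bound that sharpens that of Koolen, Adamskiy and
Warmuth~\cite{kaw}. Their analysis looks back in time: whenever an expert
returns, its weight is traced to the trial on which it was last used. We show
that with the right potential it is enough to compare consecutive trials.

\paragraph{Contributions.}
We give a short, self-contained proof of the main theorem of~\cite{rh}, with
the same algorithms, hypotheses, tuning and constants. It has two steps. An
exchange argument shows that the projection obeys the same coordinatewise
lower bounds as weight-sharing. These bounds are then applied, factor by
factor, to a product of at most $m$ weights.

Section~\ref{sec:background} describes the model and earlier analyses.
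Section~\ref{sec:main} states the theorem and introduces the potential.
Section~\ref{sec:variations} gives two by-products, and
Section~\ref{sec:discussion} concludes. The proof of the theorem occupies
Appendices~\ref{app:lemma} and~\ref{app:theorem}.

\subsection{Preliminaries}
Write $[n]=\{1,\ldots,n\}$, let $\Delta_n$ be the set of probability vectors
on $[n]$, and let $\be_1,\ldots,\be_n$ be its vertices. The all-ones vector is
$\bm{1}$, and $\succeq$ compares vectors coordinatewise. The relative entropy
is $D(\bu,\bw)=\sum_i u_i\ln(u_i/w_i)$ and the binary entropy is
$\cH(x)=-x\ln x-(1-x)\ln(1-x)$. We take $0\ln0=0$ and $0^0=1$, and we read
$0/0$ as $0$.

For $\bbeta\succeq\bm{0}$ with $\|\bbeta\|_1\le1$, let
$\cC(\bbeta)=\{\bu\in\Delta_n:\bu\succeq\bbeta\}$. If $\bw\in\Delta_n$ has
positive entries, its \emph{projection} $\cP(\bw;\cC(\bbeta))$ is the
minimizer of $D(\cdot,\bw)$ over $\cC(\bbeta)$.

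\section{Background}\label{sec:background}
On trial $t=1,\ldots,T$ the learner holds weights $\bw^t\in\Delta_n$ and uses
a prediction function to combine the experts' forecasts according to these
weights. Once the outcome is known, the learner incurs a loss
$\ell^t\in[0,\infty)$ and expert $i$ incurs $\ell^t_i\in[0,\infty)$. As
in~\cite{rh}, the loss and prediction functions are
\emph{$(c,\frac1c)$-realizable} for some $c>0$. This means that, whatever the
weights, forecasts and outcome,
$\ell^t\le-c\ln\sum_j w^t_je^{-\ell^t_j/c}$. We use this assumption only to
bound the exponential-weights update from below:
\begin{equation}\label{eq:loss}
  \dw^t_i:=\frac{w^t_i\,e^{-\ell^t_i/c}}{\sum_j w^t_j\,e^{-\ell^t_j/c}}
  \;\ge\; e^{(\ell^t-\ell^t_i)/c}\,w^t_i\,.
\end{equation}
A comparison sequence $i_1,\ldots,i_T\in[n]$ has
$k=|\{t<T:i_t\ne i_{t+1}\}|$ \emph{switches} and a \emph{pool}
$\{i_1,\ldots,i_T\}$ of size $m$. The regret against it is
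\[
  \cR=\sum_{t=1}^T\bigl(\ell^t-\ell^t_{i_t}\bigr).
\]

\paragraph{Static setting.}
Suppose that $\bw^1=\bm{1}/n$ and $\bw^{t+1}=\bdw^t$. By~\eqref{eq:loss},
regret $\cR$ against a fixed expert multiplies that expert's weight by at
least $e^{\cR/c}$. No weight exceeds $1$, so $\cR\le c\ln n$.

\paragraph{Switching.}
Fixed-Share~\cite{hw98} uses $\bw^{t+1}=(1-\alpha)\bdw^t+\alpha\bm{1}/n$. The
same argument applies to the weight $w^t_{i_t}$ of the current expert. The
ratio $w^{t+1}_{i_{t+1}}/\dw^t_{i_t}$ is at least $\alpha/n$ at a switch, and
at least $1-\alpha$ otherwise.

\paragraph{Switching with memory.}
The algorithms of~\cite{rh} replace $\bm{1}/n$ by a \emph{memory} vector
$\bv^t\in\Delta_n$. Given $\alpha,\theta\in[0,1]$, both start from
$\bw^1=\bv^1=\bm{1}/n$ and set
\begin{equation}\label{eq:algs}
  \bv^{t+1}=(1-\theta)\bv^t+\theta\bdw^t,
  \qquad
  \bw^{t+1}=
  \begin{cases}
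    (1-\alpha)\bdw^t+\alpha\bv^t & \text{(\share)},\\
    \cP(\bdw^t;\cC(\alpha\bv^t)) & \text{(\pods)}.
  \end{cases}
\end{equation}
In~\cite{rh}, \pods\ is written in terms of the constraint vector
$\bbeta^t=\alpha\bv^t$. Our aim is to analyze~\eqref{eq:algs} as directly as
the two algorithms above.

\subsection{Related work}
Bousquet and Warmuth~\cite{bw} gave the first efficient algorithms for
switching with memory, answering a question of Freund. Their analysis links
each segment of the comparison sequence to the previous segment of the same
expert. The proof in~\cite{rh} follows this pattern, and it is the only
earlier proof of Theorem~\ref{thm:main} that we know. Projection updates for
tracking are due to Herbster and Warmuth~\cite{hw01}. The close relation
between projection and sharing is developed in~\cite{bw,cgls,rh}, and the
coordinatewise inequalities that we use already appear, in one form or
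another, in~\cite{rh}.

The idea closest to our potential is that of Koolen, Adamskiy and
Warmuth~\cite{kaw}, extended by Mourtada and Maillard~\cite{mm}. They represent
the comparison sequence by $m$ specialists, one awake and $m-1$ asleep on each
trial. Our product is an elementary counterpart of this representation, except
that it discards each expert after its last use.
Section~\ref{sec:variations} shows that this accounts exactly for the
difference between the bounds of~\cite{kaw} and~\cite{rh}. Memory has also been
studied with bandit feedback~\cite{zldw}, with multiple tasks~\cite{hpt}, and in
online convex optimization~\cite{abh}.

\section{A product potential}\label{sec:main}
We first reduce both algorithms to four inequalities, and then derive the
regret bound from them.

\subsection{Bounding the projection}
Sharing leaves every expert at least a fraction $1-\alpha$ of its weight. So
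does projection, because an expert that lost more could profitably take mass
back from another.

\begin{lemma}\label{lem:proj}
  Let $\bw\in\Delta_n$ have positive entries, and let $\bbeta\succeq\bm{0}$
  have $\|\bbeta\|_1=\alpha\le1$. Then
  $\cP(\bw;\cC(\bbeta))\succeq(1-\alpha)\bw$.
\end{lemma}

This is the coordinatewise form of~\cite[Corollary~2]{rh}, which is deduced
there from an explicit solution of the projection problem. We prove it directly
in Appendix~\ref{app:lemma}. It follows that both algorithms satisfy, for all
$j$ and $t$,
\begin{equation}\label{eq:four}
  \begin{aligned}
    w^{t+1}_j&\ge(1-\alpha)\,\dw^t_j, &\qquad w^{t+1}_j&\ge\alpha\,v^t_j,\\
    v^{t+1}_j&\ge\theta\,\dw^t_j,     &\qquad v^{t+1}_j&\ge(1-\theta)\,v^t_j.
  \end{aligned}
\end{equation}
The lemma gives the first inequality for \pods, and everything else is
immediate from~\eqref{eq:algs}. Inductively, \eqref{eq:loss}
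and~\eqref{eq:four} also keep all weights positive, so the lemma applies on
every trial.

\subsection{The regret bound}
\begin{theorem}[{Robinson and Herbster~\cite[Theorem~3]{rh}}]\label{thm:main}
  Let the loss and prediction functions be $(c,\frac1c)$-realizable, and let
  $i_1,\ldots,i_T\in[n]$ have $k$ switches and a pool of size $m$. With
  $\alpha=\frac{k}{T-1}$ and $\theta=\frac{k-m+1}{(m-1)(T-2)}$, both \pods\
  and \share\ satisfy
  \begin{equation}\label{eq:main}
    \cR\le c\left(m\ln n+(T-1)\,\cH\!\left(\frac{k}{T-1}\right)
      +(m-1)(T-2)\,\cH\!\left(\frac{k-m+1}{(m-1)(T-2)}\right)\right).
  \end{equation}
\end{theorem}

Say that an expert is \emph{waiting} on trial $t$ if the comparison sequence
does not use it now but will use it later. Our potential is the weight of the
current expert times the memory weights of the waiting experts:
\begin{equation}\label{eq:potential}
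  \Phi_t:=w^t_{i_t}\prod_{j\in W_t}v^t_j\,,
  \qquad
  W_t:=\{i_t,\ldots,i_T\}\setminus\{i_t\}.
\end{equation}
It behaves like the single weight in the static setting. It starts at $n^{-m}$,
never exceeds $1$, and grows exponentially with the regret. Between trials,
each of its factors is governed by one inequality of~\eqref{eq:four}. An expert
costs a factor $1-\alpha$ to stay current, $1-\theta$ to keep waiting, $\alpha$
to become current, and $\theta$ to start waiting. An expert that is never
needed again leaves the product for free, which is why $\theta$ is paid only
$k-m+1$ times. Multiplying these costs gives~\eqref{eq:main}, as we verify in
Appendix~\ref{app:theorem}.

\paragraph{Comparison with the original proof.}
The proof in~\cite[Appendices~A--C]{rh} first obtains the closed form of the
projection from a Lagrangian and complementary slackness. It then telescopes
relative entropies within segments, and unrolls the memory recursion over every
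absence of an expert, separately for first visits and for returns. Boundary
terms of non-adjacent segments are matched, and the lengths of the absences are
added up. Finally the estimates are checked again for \share. Here the exchange
argument replaces the closed form, and a comparison of $\Phi_t$ with
$\Phi_{t+1}$ replaces the unrolling and the matching for both algorithms.

\section{Two variations on the argument}\label{sec:variations}
Neither result in this section is needed for Theorem~\ref{thm:main}.

\paragraph{Keeping the whole pool.}
If no expert ever leaves the product, then every switch pays $\theta$. We then
recover the partition specialists bound of~\cite{kaw}, in the form quoted
in~\cite{rh}, and we obtain it for the projection update as well.

\begin{proposition}\label{prop:pool}
  Let $m\ge2$, $\alpha=\frac{k}{T-1}$ and $\theta=\frac{k}{(m-1)(T-1)}$. Then
  both algorithms satisfy
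  \[
    \cR\le c\left(m\ln\frac nm+m\,\cH\!\left(\frac1m\right)
      +(T-1)\,\cH(\alpha)+(m-1)(T-1)\,\cH(\theta)\right).
  \]
\end{proposition}

\paragraph{Time-varying parameters.}
Since the proof treats one trial at a time, the parameters may change with $t$.
We borrow the decreasing schedule of Mourtada and Maillard~\cite{mm}, who
prove a bound of the same order using specialists. It requires no knowledge of
$k$, $m$ or $T$.

\begin{proposition}\label{prop:anytime}
  Let either algorithm use $\alpha=\theta=\frac1{t+1}$ in the
  update~\eqref{eq:algs} of trial $t$. Then for every $T$ and every comparison
  sequence,
  \[
    \cR\le c\bigl(m\ln n+(2k+1)\ln T\bigr).
  \]
\end{proposition}

\section{Discussion}\label{sec:discussion}
We proved the bound of Robinson and Herbster by the argument familiar from the
static setting, with a product of weights in place of one weight. The proof
applies to any algorithm whose probability vectors start uniform and
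satisfy~\eqref{eq:loss} and~\eqref{eq:four}. For instance, the learner may
decide afresh on each trial whether to project or to share. We have dealt only
with regret. The linear-time computation of the projection is a separate result
of~\cite{rh}, on which Theorem~\ref{thm:main} does not depend.

\begin{thebibliography}{99}\small
\bibitem{abh} A.~Assos, A.~Brahmbhatt, and E.~Hazan.
  Tracking a small set of experts in online convex optimization.
  arXiv:2610.20416, 2026.
\bibitem{bw} O.~Bousquet and M.~K. Warmuth.
  Tracking a small set of experts by mixing past posteriors.
  \emph{Journal of Machine Learning Research}, 3:363--396, 2002.
\bibitem{cgls} N.~Cesa-Bianchi, P.~Gaillard, G.~Lugosi, and G.~Stoltz.
  Mirror descent meets fixed share (and feels no regret).
  In \emph{Advances in Neural Information Processing Systems 25}, 2012.
\bibitem{hpt} M.~Herbster, S.~Pasteris, and L.~Tse.
  Online multitask learning with long-term memory.
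  In \emph{Advances in Neural Information Processing Systems 33}, 2020.
\bibitem{hw98} M.~Herbster and M.~K. Warmuth.
  Tracking the best expert.
  \emph{Machine Learning}, 32:151--178, 1998.
\bibitem{hw01} M.~Herbster and M.~K. Warmuth.
  Tracking the best linear predictor.
  \emph{Journal of Machine Learning Research}, 1:281--309, 2001.
\bibitem{kaw} W.~M. Koolen, D.~Adamskiy, and M.~K. Warmuth.
  Putting Bayes to sleep.
  In \emph{Advances in Neural Information Processing Systems 25},
  pages 135--143, 2012.
\bibitem{lw} N.~Littlestone and M.~K. Warmuth.
  The weighted majority algorithm.
  \emph{Information and Computation}, 108(2):212--261, 1994.
\bibitem{mm} J.~Mourtada and O.-A. Maillard.
  Efficient tracking of a growing number of experts.
  In \emph{Algorithmic Learning Theory}, PMLR 76, 2017.
\bibitem{rh} J.~Robinson and M.~Herbster.
  Improved regret bounds for tracking experts with memory.
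  In \emph{Advances in Neural Information Processing Systems 34}, 2021.
  Numbering follows arXiv:2106.13021 (June 2021).
\bibitem{vovk} V.~Vovk.
  Aggregating strategies.
  In \emph{Proceedings of the Third Annual Workshop on Computational Learning
  Theory}, 1990.
\bibitem{zldw} K.~Zheng, H.~Luo, I.~Diakonikolas, and L.~Wang.
  Equipping experts/bandits with long-term memory.
  In \emph{Advances in Neural Information Processing Systems 32}, 2019.
\end{thebibliography}

\newpage
\appendix
\section{Proof of Lemma~\ref{lem:proj}}\label{app:lemma}
\begin{proof}
  Let $\bp$ be the projection, fix $i$, and put $\lambda=p_i/w_i$. No index $j$
  has both $p_j>\beta_j$ and $p_j>\lambda w_j$. Otherwise, for all small
  $\varepsilon>0$, the point $\bp+\varepsilon(\be_i-\be_j)$ would lie in
  $\cC(\bbeta)$ and satisfy
  \[
    \frac{d}{d\varepsilon}D\bigl(\bp+\varepsilon(\be_i-\be_j),\bw\bigr)
    =\ln\frac{p_i+\varepsilon}{w_i}-\ln\frac{p_j-\varepsilon}{w_j}<0,
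  \]
  contradicting the minimality of $\bp$. Hence $p_j\le\beta_j+\lambda w_j$ for
  every $j$. Summing over $j$ gives $1\le\alpha+\lambda$, that is,
  $p_i\ge(1-\alpha)w_i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
\begin{proof}
  Take $\Phi_t$ and $W_t$ from~\eqref{eq:potential}, and let
  $\dPhi_t=\dw^t_{i_t}\prod_{j\in W_t}v^t_j$ be the potential after the loss
  update. The uniform start, the fact that weights are at most $1$,
  and~\eqref{eq:loss} give, respectively,
  \begin{equation}\label{eq:ends}
    \Phi_1=n^{-m},\qquad \dPhi_T\le1,\qquad
    \dPhi_t\ge e^{(\ell^t-\ell^t_{i_t})/c}\,\Phi_t .
  \end{equation}
  Fix $t<T$, and write $a=i_t$, $b=i_{t+1}$ and $U=W_t\setminus\{b\}$. Each
  $j\in U$ contributes $v^t_j$ to $\dPhi_t$ and $v^{t+1}_j\ge(1-\theta)v^t_j$
  to $\Phi_{t+1}$. Always $|U|\le m-1$, and at a switch $b\in W_t$, so that
  $|U|\le m-2$. We compare the remaining factors using~\eqref{eq:four}.
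  \begin{enumerate}
  \item \emph{No switch.} Here $W_{t+1}=W_t=U$ and
    $w^{t+1}_a\ge(1-\alpha)\dw^t_a$, so
    \[\Phi_{t+1}\ge(1-\alpha)(1-\theta)^{m-1}\,\dPhi_t.\]
  \item \emph{A switch, and $a$ is used again.} Here $W_{t+1}=U\cup\{a\}$ and
    $w^{t+1}_b\,v^{t+1}_a\ge\alpha v^t_b\cdot\theta\dw^t_a$, so
    \[\Phi_{t+1}\ge\alpha\theta(1-\theta)^{m-2}\,\dPhi_t.\]
  \item \emph{A switch, and $a$ is never used again.} Here $W_{t+1}=U$ and
    $w^{t+1}_b\ge\alpha v^t_b\ge\alpha v^t_b\,\dw^t_a$, so
    \[\Phi_{t+1}\ge\alpha(1-\theta)^{m-2}\,\dPhi_t.\]
  \end{enumerate}
  Case~3 occurs once for each pool member other than $i_T$. The three cases
  therefore occur $T-1-k$, $k-m+1$ and $m-1$ times. Chaining them
  with~\eqref{eq:ends} gives, for any $\alpha,\theta\in[0,1]$,
  \begin{equation}\label{eq:untuned}
    1\ge\dPhi_T\ge e^{\cR/c}\,n^{-m}\cdot\alpha^k(1-\alpha)^{T-1-k}
      \cdot\theta^{k-m+1}(1-\theta)^{(m-1)(T-1)-k}.
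  \end{equation}
  The terms in $\alpha$ and in $\theta$ each have the form $x^r(1-x)^{N-r}$
  with $0\le r\le N$, where $(r,N)=(k,\,T-1)$ and
  $(r,N)=(k-m+1,\,(m-1)(T-2))$ respectively. The theorem chooses $x=r/N$, at
  which this expression equals $e^{-N\cH(r/N)}$. Taking logarithms
  in~\eqref{eq:untuned} gives~\eqref{eq:main}.
\end{proof}

\section{Proof of Proposition~\ref{prop:pool}}
\begin{proof}
  Repeat Appendix~\ref{app:theorem} with
  $W_t=\{i_1,\ldots,i_T\}\setminus\{i_t\}$. Every switch now has
  $W_{t+1}=U\cup\{a\}$, so the inequality of Case~2 applies to it. The $m-1$
  memory weights in $\dPhi_T$ sum to at most $1$, so the AM--GM inequality
  gives
  \[
    (m-1)^{-(m-1)}\ge\dPhi_T\ge e^{\cR/c}\,n^{-m}\cdot
    \alpha^k(1-\alpha)^{T-1-k}\cdot\theta^{k}(1-\theta)^{(m-1)(T-1)-k}.
  \]
  Take logarithms as before, and use
  $m\ln n-(m-1)\ln(m-1)=m\ln\frac nm+m\,\cH(\frac1m)$.
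\end{proof}

\section{Proof of Proposition~\ref{prop:anytime}}
\begin{proof}
  The three cases of Appendix~\ref{app:theorem} hold with the parameters of
  trial $t$. As $\frac1{t+1}\ge\frac1T$ for $t<T$, they show that
  $\Phi_{t+1}/\dPhi_t$ is at least $(\frac t{t+1})^m$ times $1$, $T^{-2}$ and
  $T^{-1}$ respectively. Since $\prod_{t<T}\frac t{t+1}=\frac1T$, chaining
  with~\eqref{eq:ends} gives
  \[
    1\ge e^{\cR/c}\,n^{-m}\,T^{-m}\,T^{-2(k-m+1)}\,T^{-(m-1)}
     =e^{\cR/c}\,n^{-m}\,T^{-(2k+1)}.\qedhere
  \]
\end{proof}

\end{document}
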